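\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Resource Leveling: Polylogarithmic approximability under precedence constraints and time lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with non-preemptive jobs that share one resource and must be completed by a deadline. The objective is to maximize the resource use that fits under a level $L$ given in the input, that is, the complement of the total overload cost. For unit jobs with precedence constraints, the case $L=2$ is known to be polynomial.

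The approximability of the general problem is shown to be polylogarithmic in the number $n$ of jobs. A deterministic polynomial algorithm achieves ratio $O(\log^2 n)$ for arbitrary processing times, resource consumptions, and minimum and maximum time lags. Conversely, no constant ratio is achievable unless $P=NP$, and no ratio $o(\log n/\log\log n)$ unless $NP$ has subexponential algorithms. These lower bounds hold for unit jobs with ordinary precedence constraints, even when a schedule with constant resource use $L$ is known to exist.

The same lower bounds hold for minimizing the sum of squared resource use. The upper bound also extends to this objective when processing times are polynomially bounded.
\end{abstract}

\section{Introduction}

When the deadline of a project is firm and extra capacity can be bought, a planner wants to do as much of the work as possible with the regular capacity. Let $L$ be this capacity and let $r_\tau$ be the resource use at time step $\tau$. The work done within the capacity is $F=\sum_\tau\min(L,r_\tau)$, and the rest is the \emph{total overload cost}. Deciding whether the overload can be zero is $NP$-hard even for unit jobs with precedence constraints \citep{Ullman}, so the overload itself admits no approximation ratio. The question addressed here is how well $F$ can be approximated.

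\paragraph{Related works}
Leveling under minimum and maximum time lags is a standard model of project scheduling. It is strongly $NP$-hard \citep{NZ} and is usually solved by heuristics or enumerative methods, see the survey of \citet{HB}. \citet{BBCE} classify the complexity of many special cases for objective $F$. Their main result is a polynomial algorithm for unit jobs with precedence constraints and $L=2$, and they close by asking for approximation algorithms for more realistic problems.

The approximation guarantees available so far restrict either the precedence graph or the level. \citet{GK} give an approximation scheme for independent unit-time jobs. For unit consumptions, \citet{BBCE2} give an approximation scheme for independent jobs, and constant ratios for in-trees and for a fixed level. They also rule out an approximation scheme under general precedence constraints, subject to a standard complexity assumption. For unit jobs and any fixed $L$, zero overload can now be recognized in polynomial time \citep{OpenAI,Jansen}. When both the level and the precedence graph are arbitrary, neither a polylogarithmic ratio nor a super-constant lower bound appears to have been published.

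\paragraph{Contributions}
Both are provided in this work.

The first result (Theorem~\ref{th:F}) is a deterministic polynomial $O(\log^2n)$-approximation of $F$ for one resource and $n$ non-preemptive jobs. Processing times, consumptions and time lags are arbitrary and encoded in binary. In particular, precedence constraints, release dates and due dates may all be present at once. The same rounding applies to the quadratic leveling objective $Q=\sum_\tau r_\tau^2$, with ratio $O(\log^2 n)$ when processing times are polynomially bounded (Theorem~\ref{th:Q}).

The second result (Theorem~\ref{th:hard} and Corollary~\ref{cor:hard}) concerns the core problem of \citet{BBCE} with $L$ in the input. For every $\varepsilon>0$, it is $NP$-hard to distinguish projects that can be leveled perfectly from projects in which every schedule puts a fraction at least $1-\varepsilon$ of the work in overload. Unless $NP$ has subexponential algorithms, neither $F$ nor $Q$ can be approximated within $o(\log n/\log\log n)$. A gap of about one logarithmic factor thus remains between the two bounds.

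The algorithm solves a linear program whose constraints are a form of energetic reasoning \citep{BLN}. The resulting dates are feasible but may pile up many jobs. They are then perturbed at logarithmically many time scales by operations that preserve all time lags. Several ingredients come from elsewhere. Clustering by random shifts is due to \citet{MPX}, and the telescoping of growth rates over scales follows \citet{FRT}. Spreading points randomly under a local density bound is the approach taken to graph bandwidth by \citet{Feige} and \citet{BKRV}. Bounding a union from below through pairwise overlaps is the argument used by \citet{Cordoba} for the Kakeya problem.

The lower bound uses a recursion of depth $k$ in which coverage decays like $1/k$, an idea of \citet{HK}. Cyclically shifted colorings, the hypergraph composition of \citet{EL} and repeated layers were used by \citet{GRT} to prove the hardness of makespan minimization with dedicated machines. They are combined here with expanders and a quadratic potential function.

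\paragraph{Outline}
Section~\ref{sec:def} defines the problems. Sections~\ref{sec:F} and~\ref{sec:Q} give the algorithms for $F$ and $Q$. Section~\ref{sec:hard} proves the lower bounds. The results are collected in Section~\ref{sec:summary}, and Section~\ref{sec:conclusion} lists open questions. Table~\ref{tab:notations} recalls the main notations.

\section{Problem description and notations}\label{sec:def}

An instance has a set $J$ of $n$ jobs with processing times $p\in\mathbb N^J$ and consumptions $c\in\mathbb N^J$, an integer level $L\ge1$ and an integer deadline $M$. In a schedule $x\in\mathbb R^J$, job $i$ occupies $[x_i,x_i+p_i)$, and $0\le x_i\le M-p_i$ is required.

A \emph{time lag} is a constraint $x_j-x_i\ge d_{ij}$ with $d_{ij}\in\mathbb Z$ and $i,j\in J\cup\{0\}$, where $x_0=0$ is the origin of time. Negative values of $d_{ij}$ express maximum lags. Precedence constraints, release dates, due dates and the bounds $0\le x_i\le M-p_i$ are all time lags. Feasibility can be tested by a longest path computation, and all instances are assumed to be feasible.

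Let $r(\tau,x)$ be the total consumption of the jobs in process at time $\tau$. The two objectives are
\[
F(x)=\int\min(L,r(\tau,x))\,d\tau\quad\text{(maximized)},\qquad
Q(x)=\int r(\tau,x)^2\,d\tau\quad\text{(minimized)}.
\]
An algorithm has ratio $\rho\ge1$ if its value is always within a factor $\rho$ of the optimum. A schedule is \emph{flat} if $r(\tau,x)=L$ throughout $[0,M)$.

The three-field notation of \citet{BBCE} is used, with $temp$ standing for arbitrary time lags. Thus $L|temp,C_{max}\le M|F$ is the general problem, and $L|prec,C_{max}\le M,c_i=1,p_i=1|F$ is the case of unit jobs. The level plays no role in the definition of $Q$.

The first lemma is the classical dominance of integer dates.

\begin{lemma}\label{lem:int}
From a feasible schedule $x$ with rational dates, a feasible integer schedule that is at least as good for $F$ (resp.\ for $Q$) can be computed in polynomial time. Such an integer schedule also exists when $x$ has real dates.
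\end{lemma}

\begin{proof}
For $t\in[0,1)$, let $x^t_i=\lceil x_i-t\rceil$. This schedule is feasible because the lags are integer. For integer $\tau$, job $i$ is in process at time $\tau$ in $x^t$ if and only if it is in process at time $\tau+t$ in $x$. Hence $F(x)=\int_0^1F(x^t)\,dt$, and likewise for $Q$. Every $x^t$ is obtained with $t=0$ or with $t$ equal to the fractional part of some $x_i$, so the best one can be found by enumeration.
\end{proof}

The second lemma links the two objectives.

\begin{lemma}\label{lem:moment}
Let $R$ be a step function with $0\le R(\tau)\le r(\tau,x)$ for all $\tau$, and let $\rho\ge2$. If $\int R^2\le\rho L\int R$, then $F(x)\ge\frac1\rho\int R$.
\end{lemma}

\begin{proof}
Every $z\ge0$ satisfies $\min(L,z)\ge z-z^2/(4L)$. Taking $z=2R(\tau)/\rho\le r(\tau,x)$ and integrating gives $F(x)\ge\frac2\rho\int R-\frac1{\rho^2L}\int R^2\ge\frac1\rho\int R$.
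\end{proof}

\section{An approximation algorithm for $L|temp,C_{max}\le M|F$}\label{sec:F}

The approach is in three steps:
\begin{enumerate}
\item cut the jobs into pieces of equal length and solve a linear relaxation;
\item perturb the resulting dates at random so that few pieces overlap;
\item remove the randomness.
\end{enumerate}

\subsection{Linear relaxation}\label{sec:lp}

\begin{definition}[unit instance]
A \emph{unit instance} has a set $V$ of $N\ge2$ \emph{tasks} of length one, with consumptions $c_i\ge0$, and a rational matrix $(\delta_{ij})_{i,j\in V}$ such that $\delta_{ii}=0$ and $\delta_{ij}+\delta_{jl}\le\delta_{il}$. A vector $x\in\mathbb R^V$ is \emph{feasible} if $x_j-x_i\ge\delta_{ij}$ for all $i,j$.
\end{definition}

For weights $w\in\mathbb R_+^V$, let $w(U)=\sum_{i\in U}w_i$, and let $r_w(\tau,x)$ be the total weight of the tasks $i$ with $x_i\le\tau<x_i+1$. Objectives $F$ and $Q$ are defined from $r_c$. They are invariant under translation of $x$.

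Unit instances arise from the original problem as follows. Choose a length $q$ and, inside the jobs, some disjoint pieces of length $q$. Create one task for each piece, with the consumption of its job. Create tasks of consumption zero for the origin and for the start of each job. Keep all time lags, tie each piece to the start of its job by two opposite lags, and take $q$ as the unit of time. Finally, let $\delta_{ij}$ be the length of a longest path from $i$ to $j$ in the graph of lags.

This length is finite: the graph has no positive cycle, and it is strongly connected through the origin. Up to translation and scaling, the feasible vectors are exactly the feasible schedules.

\begin{definition}[frame]
A \emph{frame} is a quadruple $f=(a,b,\alpha,\beta)$, with $a,b\in V$, $\alpha\in\{\delta_{aj}\mid j\in V\}$ and $\beta\in\{\delta_{jb}\mid j\in V\}$, such that
\[
U_f=\{j\in V\mid \delta_{aj}\ge\alpha,\ \delta_{jb}\ge\beta\}
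\]
is not empty. Its \emph{width} in $x$ is $\ell_f(x)=x_b-x_a-\alpha-\beta+1$.
\end{definition}

There are at most $N^4$ frames. If $x$ is feasible, every task of $U_f$ is executed inside the interval $[x_a+\alpha,\ x_b-\beta+1]$, which has length $\ell_f(x)$. In particular $\ell_f(x)\ge1$. This leads to the following program, where $w_i$ stands for the part of task $i$ that fits under the level:
\begin{equation}\tag{LP}\label{LP}
\begin{aligned}
\max_{y,w}\quad & w(V)\\
\text{s.t.}\quad & y_j-y_i\ge\delta_{ij} &&\forall i,j\in V\\
& w(U_f)\le L\,\ell_f(y) &&\text{for every frame } f\\
& 0\le w_i\le c_i &&\forall i\in V.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:lp}
The optimal value of \eqref{LP} is at least $F(x)$ for every feasible $x$.
\end{proposition}

\begin{proof}
Take $y=x$. At each time $\tau$, share the quantity $\min(L,r_c(\tau,x))$ among the tasks in process, in proportion to their consumptions. Let $w_i$ be the integral of the share of task $i$. Then $w_i\le c_i$ and $w(V)=F(x)$. The tasks of $U_f$ receive their shares within an interval of length $\ell_f(x)$, so $w(U_f)\le L\ell_f(x)$.
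\end{proof}

For a feasible $y$ and any $w\in\mathbb R_+^V$, define the \emph{density} $D_i$ of task $i$ and the total $\Phi$ by
\[
D_i=\max_{f:\ i\in U_f}\frac{w(U_f)}{\ell_f(y)},\qquad \Phi(y,w)=\sum_{i\in V}w_iD_i .
\]
Every solution of \eqref{LP} satisfies $\Phi(y,w)\le Lw(V)$. The frame $(i,i,0,0)$ shows that $D_i\ge w_i$, so by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
w(V)^2/N\le\sum_{i\in V} w_i^2\le\Phi(y,w).
\end{equation}
The aim is now to turn $y$ into a feasible $x$ with $\int r_w(\tau,x)^2d\tau=O(\log^2N)\,\Phi(y,w)$.

\subsection{Random perturbation}

A feasible vector $y$ and weights $w\in\mathbb R_+^V$ are fixed in this subsection and the next. Let $\sigma_{ij}=y_j-y_i-\delta_{ij}\ge0$ be the \emph{slack} from $i$ to $j$, so that $\sigma_{ii}=0$. Let $K=\lceil\log_2N\rceil$. The integers $k=0,\dots,K-1$ are called \emph{scales}.

\begin{definition}[perturbation]\label{def:pert}
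Let $\mu\in[0,1]$, and let real shifts $g^k_a$ and $h^k_a$ be given for every scale $k$ and every task $a$. Define
\[
u^k_j=y_j+\max_{a\in V}\,(g^k_a-\sigma_{aj}),\qquad
v^k_j=y_j-\max_{b\in V}\,(h^k_b-\sigma_{jb}),
\]
\[
Z=\mu y+\frac1{2K}\sum_{k=0}^{K-1}(u^k+v^k).
\]
\end{definition}

In $u^k$, every task $a$ is shifted by $g^k_a$ and pushes the other tasks to the right as far as the lags require. Vector $v^k$ is the mirror construction.

\begin{lemma}\label{lem:feas}
For all values of $\mu$ and of the shifts, $Z/(1+\mu)$ is feasible.
\end{lemma}

\begin{proof}
By definition of the slacks, $u^k_j=\max_a(y_a+g^k_a+\delta_{aj})$. Since $\delta_{aj}\ge\delta_{ai}+\delta_{ij}$, it follows that $u^k_j\ge u^k_i+\delta_{ij}$. Similarly, $v^k_j=\min_b(y_b-h^k_b-\delta_{jb})$, and $\delta_{ib}\ge\delta_{ij}+\delta_{jb}$ gives $v^k_i\le v^k_j-\delta_{ij}$. Thus $Z/(1+\mu)$ is a convex combination of feasible vectors.
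\end{proof}

In the rest of this subsection, $\mu$ is uniform on $\{1/N,2/N,\dots,1\}$, $g^k_a=2^kG^k_a$ and $h^k_a=2^kH^k_a$. The $G^k_a$ and $H^k_a$ are standard Gumbel variables, with distribution function $t\mapsto\exp(-e^{-t})$. All these variables are independent. Two properties of the Gumbel law are needed, of which the first is classical.

\begin{lemma}\label{lem:gumbel}
Let $(G_a)_{a\in V}$ be independent standard Gumbel variables and let $\xi,\xi'\in\mathbb R^V$. Let $Y=\max_a(\xi_a+G_a)$ and $Y'=\max_a(\xi'_a+G_a)$.
\begin{itemize}
\item[(i)] The maximum $Y$ is attained at $a$ with probability $e^{\xi_a}/\sum_be^{\xi_b}$.
\item[(ii)] For every interval $I$, the probability that the two maxima are attained at different indices and that $Y-Y'\in I$ is at most the length of $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Ties have probability zero. The probability in (i) equals $\int e^{\xi_a-s}\exp(-\sum_be^{\xi_b-s})\,ds$, which has the stated value.

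For (ii), fix reals $s,t$ and put
\[
m_b=\min(s-\xi_b,\ t-\xi'_b),\qquad z=\max\Big(\sum_be^{\xi_b-s},\ \sum_be^{\xi'_b-t}\Big).
\]
Consider the event that the maxima are attained at given indices $a\ne a'$. On this event, $(Y,Y')=(s,t)$ means that $G_a=s-\xi_a$, that $G_{a'}=t-\xi'_{a'}$, and that $G_b\le m_b$ for all $b$. The corresponding density vanishes unless $m_a=s-\xi_a$ and $m_{a'}=t-\xi'_{a'}$, in which case it equals
\[
e^{\xi_a-s}\,e^{\xi'_{a'}-t}\exp\Big(-\sum_be^{-m_b}\Big).
\]
Since $\sum_be^{-m_b}\ge z$, the sum of these densities over all $a\ne a'$ is at most $z^2e^{-z}$. Along a line on which $s-t$ is constant, $z$ is proportional to $e^{-s}$, so $\int z^2e^{-z}ds=\int_0^\infty ze^{-z}dz=1$. Hence, restricted to the event that the indices differ, $Y-Y'$ has density at most one.
\end{proof}

\begin{definition}[anchors, close tasks]
The \emph{left anchor} and the \emph{right anchor} of task $j$ at scale $k$ are the tasks $a$ and $b$ that attain the maxima in $u^k_j$ and $v^k_j$. Let $e_k(j)=\sigma_{aj}+\sigma_{jb}$ for these two tasks.

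Tasks $i$ and $j$ are \emph{close at scale $k$} if they have the same left anchor and the same right anchor at this scale, and $|y_i-y_j|\le2^k$. This event is denoted $E^k_{ij}$. By convention, $E^K_{ij}$ is the sure event.
\end{definition}

Two tasks that are not close at some scale move relative to each other by an amount of order $2^k/K$. This is quantified in the next lemma.

\begin{lemma}\label{lem:collision}
For all $i,j\in V$,
\[
\Pr\big[|Z_i-Z_j|\le8\big]\le128K\sum_{k=0}^{K}2^{-k}\Pr[E^k_{ij}].
\]
\end{lemma}

\begin{proof}
Let $C$ be the event $|Z_i-Z_j|\le8$, and write $E^k$ for $E^k_{ij}$. Either $E^0$ holds, or there is a scale $k$ for which $E^k$ fails and $E^{k+1}$ holds. It is therefore enough to prove, for each scale $k$, that
\begin{equation}\label{eq:scale}
\Pr\big[C\cap\overline{E^k}\cap E^{k+1}\big]\le64K\,2^{-k}\Pr[E^{k+1}].
\end{equation}
Note that $E^{k+1}$ depends neither on $\mu$ nor on the shifts of scale $k$.

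Suppose first that $|y_i-y_j|>2^k$, and fix all variables except $\mu$. Event $C$ then confines $\mu$ to an interval of length at most $16\cdot2^{-k}$. This has probability at most $16\cdot2^{-k}+1/N\le17\cdot2^{-k}$, which gives \eqref{eq:scale}.

Suppose now that $|y_i-y_j|\le2^k$. Then $E^k$ fails only if the left anchors or the right anchors differ. Fix all variables except $(G^k_a)_{a\in V}$. Event $C$ confines $u^k_i-u^k_j$ to an interval of length $32K$. Apply Lemma~\ref{lem:gumbel}(ii) with $\xi_a=-2^{-k}\sigma_{ai}$ and $\xi'_a=-2^{-k}\sigma_{aj}$. The conditional probability that $C$ holds and the left anchors differ is at most $32K2^{-k}$. The same argument with $(H^k_b)_{b\in V}$ handles the right anchors, and \eqref{eq:scale} follows.
\end{proof}

Close tasks are enclosed between two common anchors, so their weight is controlled by a frame.

\begin{lemma}\label{lem:close}
$\displaystyle\sum_{k=0}^K2^{-k}\sum_{i,j\in V}w_iw_j\Pr[E^k_{ij}]\le19K\,\Phi(y,w)$.
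\end{lemma}

\begin{proof}
By \eqref{eq:cs}, the term $k=K$ is at most $\Phi(y,w)$.

Fix a scale $k<K$, the values of the shifts, and a task $i$ with anchors $a$ and $b$. Let $U$ be the set of tasks $j$ that are close to $i$ at scale $k$ and satisfy $e_k(j)\le e_k(i)$. It contains $i$. Every $j\in U$ satisfies
\begin{align*}
\delta_{aj}&=y_j-y_a-\sigma_{aj}\ \ge\ y_i-y_a-2^k-e_k(i),\\
\delta_{jb}&=y_b-y_j-\sigma_{jb}\ \ge\ y_b-y_i-2^k-e_k(i).
\end{align*}
The frame $f=(a,b,\min_{j\in U}\delta_{aj},\min_{j\in U}\delta_{jb})$ thus has $U\subseteq U_f$ and $\ell_f(y)\le2^{k+1}+2e_k(i)+1$. Hence $w(U)\le D_i\,(3\cdot2^k+2e_k(i))$. Charging each close pair to a member with the larger value of $e_k$ and taking expectations gives
\begin{equation}\label{eq:charge}
2^{-k}\sum_{i,j}w_iw_j\Pr[E^k_{ij}]\le2\sum_iw_iD_i\big(3+2\cdot2^{-k}\,\E[e_k(i)]\big).
\end{equation}

Let us now bound $\sum_k2^{-k}\E[e_k(i)]$ for a fixed task $i$. For $0\le k\le K$, let $\Lambda_k=\sum_a\exp(-2^{-k}\sigma_{ai})$, so that $1\le\Lambda_k\le N$. By Lemma~\ref{lem:gumbel}(i), the left anchor $a(k)$ of $i$ at scale $k$ equals $a$ with probability $\exp(-2^{-k}\sigma_{ai})/\Lambda_k$. Jensen's inequality gives
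\[
\E\big[2^{-k-1}\sigma_{a(k)i}\big]\le\ln\E\big[\exp(2^{-k-1}\sigma_{a(k)i})\big]=\ln\frac{\Lambda_{k+1}}{\Lambda_k}.
\]
The right-hand sides telescope, so $\sum_{k<K}2^{-k}\E[\sigma_{a(k)i}]\le2\ln N$. The same holds for right anchors. Therefore $\sum_{k<K}2^{-k}\E[e_k(i)]\le4\ln N\le3K$.

Summing \eqref{eq:charge} over $k<K$ yields at most $2(3K+6K)\Phi(y,w)$. Adding the term $k=K$ completes the proof.
\end{proof}

\subsection{Derandomization}

\begin{proposition}\label{prop:round}
Given a rational feasible vector $y$ and rational weights $w\ge0$, one can compute in deterministic polynomial time a feasible vector $x$ such that
\[
\int r_w(\tau,x)^2\,d\tau\le\rho_N\,\Phi(y,w),\qquad\text{where }\rho_N=2500\lceil\log_2N\rceil^2 .
\]
\end{proposition}

\begin{proof}
The method of conditional expectations is applied to a discrete version of the perturbation. Let $\widehat Z$ be the vector of Definition~\ref{def:pert} for the integer shifts $\hat g^k_a=\lfloor2^kG^k_a\rfloor$ and $\hat h^k_a=\lfloor2^kH^k_a\rfloor$. Let $\widetilde Z$ be given by the same formulas and the same integer shifts, with every slack rounded up to an integer. Then $|\widetilde Z_j-\widehat Z_j|\le1$ and $|\widetilde Z_j-Z_j|\le2$ for every $j$. Define
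\[
x=\frac{\widehat Z}{1+\mu},\qquad
\Psi=\sum_{i,j:\ |\widetilde Z_i-\widetilde Z_j|\le4}w_iw_j .
\]
Both depend only on $\mu$ and on the integer shifts.

By Lemma~\ref{lem:feas}, $x$ is feasible. If tasks $i$ and $j$ overlap in $x$, then $|\widehat Z_i-\widehat Z_j|<2$, so $|\widetilde Z_i-\widetilde Z_j|\le4$. An overlap lasts at most one time unit, hence $\int r_w(\tau,x)^2d\tau\le\Psi$ for all values of the variables. Moreover, $|\widetilde Z_i-\widetilde Z_j|\le4$ implies $|Z_i-Z_j|\le8$. Lemmas~\ref{lem:collision} and~\ref{lem:close} thus give $\E[\Psi]\le2432K^2\Phi(y,w)$.

A standard Gumbel variable exceeds $t$ in absolute value with probability at most $2e^{-t}$. The law of each of the $2KN$ integer shifts can therefore be replaced by a rational law on $\{-B,\dots,B\}$, with $B=O(N\log N)$, at total variation distance at most $1/(2KN^2)$. Such a law is computable in polynomial time. The joint law moves by at most $1/N$, and $0\le\Psi\le w(V)^2$. By \eqref{eq:cs}, the new expectation of $\Psi$ is at most $(2432K^2+1)\Phi(y,w)\le\rho_N\Phi(y,w)$.

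It remains to compute this expectation exactly when some variables have been fixed. Consider a pair $i,j$ and a scale $k$. The two integers $\max_a(\hat g^k_a-\lceil\sigma_{ai}\rceil)$ and $\max_a(\hat g^k_a-\lceil\sigma_{aj}\rceil)$ lie in $\{-B,\dots,B\}$, because slacks are nonnegative and $\sigma_{ii}=\sigma_{jj}=0$. Their joint distribution function is
\[
(s,t)\mapsto\prod_a\Pr\big[\hat g^k_a\le\min(s+\lceil\sigma_{ai}\rceil,\ t+\lceil\sigma_{aj}\rceil)\big].
\]
This gives the law of their difference, and the shifts $\hat h^k$ are handled in the same way. The $2K$ differences are independent integers of absolute value at most $2B$. A convolution and an enumeration of $\mu$ then give $\Pr[|\widetilde Z_i-\widetilde Z_j|\le4]$ in polynomial time.

The variables can thus be fixed one at a time without increasing the conditional expectation of $\Psi$. At the end, $\Psi\le\rho_N\Phi(y,w)$.
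\end{proof}

\subsection{Algorithm}

The last step is to choose the pieces so that their number is polynomial in $n$. Replacing $c_i$ by $\min(c_i,L)$ does not change $F$, so it is assumed that $c_i\le L$. A job is \emph{light} if $c_i\le L/n$ and \emph{heavy} otherwise. The light jobs together never exceed the level. If no heavy job has a positive processing time, every feasible schedule is therefore optimal. Otherwise Algorithm~\ref{alg} is applied.

\begin{algorithm}[ht]
\caption{Approximation algorithm for $L|temp,C_{max}\le M|F$}\label{alg}
\begin{algorithmic}[1]
\State Let $\bar p$ be the largest processing time of a heavy job, and let $q=\bar p/n^2$
\State Cut $\lfloor p_i/q\rfloor$ consecutive pieces of length $q$ in each heavy job $i$
\State Build the unit instance of these pieces and compute an optimal solution $(y,w)$ of \eqref{LP}
\State Compute a feasible vector from $(y,w)$ with Proposition~\ref{prop:round}
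\State Translate and scale this vector to obtain a feasible schedule $x$
\State \textbf{Return} the integer schedule obtained from $x$ with Lemma~\ref{lem:int}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:F}
Problem $L|temp,C_{max}\le M|F$ has a deterministic polynomial-time approximation algorithm with ratio $O(\log^2n)$.
\end{theorem}

\begin{proof}
The unit instance has $N\le n^3+n+1$ tasks, so Algorithm~\ref{alg} runs in polynomial time. Let $F'$ be the objective function in which only the pieces consume the resource, and let $x^*$ be an optimal schedule for $F$.

In the unit instance, the vector of line 4 satisfies $\int r_w=w(V)$, $\int r_w^2\le\rho_NLw(V)$ and $r_w\le r_c$. By Lemma~\ref{lem:moment}, its value is at least $w(V)/\rho_N$. With Proposition~\ref{prop:lp}, this gives
\[
F'(x^*)\le\rho_NF'(x)\le\rho_NF(x).
\]

The difference $F(x^*)-F'(x^*)$ is at most the total work outside the pieces, which has two parts.
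\begin{itemize}
\item[-] The work of the light jobs is at most $F(x)$, since these jobs alone never exceed the level.
\item[-] The uncut ends of the heavy jobs have total work at most $nqL=\bar pL/n$. This is at most $F(x)$, since the longest heavy job alone contributes that much.
\end{itemize}
Hence $F(x^*)\le(\rho_N+2)F(x)$. Line 6 does not decrease $F$.
\end{proof}

\section{An approximation algorithm for $L|temp,C_{max}\le M|Q$}\label{sec:Q}

Proposition~\ref{prop:round} bounds a sum of squares, so it also applies to $Q$. The relaxation is justified by the maximal inequality of \citet{HL}. For a nonnegative $r\in L^2(\mathbb R)$, let $r^*(\tau)$ be the supremum of the averages of $r$ over the intervals that contain $\tau$. The inequality states that $\|r^*\|_2\le C_0\|r\|_2$ for an absolute constant $C_0$.

\begin{theorem}\label{th:Q}
Let $N=1+n+\sum_ip_i$. Problem $L|temp,C_{max}\le M|Q$ has a deterministic approximation algorithm with ratio $O(\log^2N)$, whose running time is polynomial in $N$ and in the input size.
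\end{theorem}

\begin{proof}
Cut every job into pieces of length one. This gives an equivalent unit instance with $N$ tasks. Take $w=c$.

Let $x^*$ be optimal and let $r=r_c(\cdot,x^*)$. If $i\in U_f$, the interval of frame $f$ contains $[x^*_i,x^*_i+1)$, and the average of $r$ over it is at least $c(U_f)/\ell_f(x^*)$. The density of $i$ for $(x^*,c)$ is thus at most $r^*(\tau)$ whenever $i$ is in process at time $\tau$. It follows that
\[
\Phi(x^*,c)\le\int r\,r^*\le\|r\|_2\|r^*\|_2\le C_0\,Q(x^*).
\]

A feasible $y$ that minimizes $\Phi(y,c)$ within a factor two can be found by linear programming. For each integer $l\ge0$, the tangent $\ell\mapsto2^{1-l}-4^{-l}\ell$ is at most $1/\ell$ for all $\ell>0$, and is at least $1/(2\ell)$ when $2^{l-1}<\ell\le2^l$. The width of a frame lies between $1$ and $1-\delta_{ba}-\alpha-\beta$, so polynomially many values of $l$ suffice. The program minimizes $\sum_ic_iz_i$ over feasible $y$, subject to
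\[
z_i\ge c(U_f)\big(2^{1-l}-4^{-l}\ell_f(y)\big)\qquad\text{for all } f,\ i\in U_f\text{ and } l.
\]
Its solution satisfies $\Phi(y,c)\le2\Phi(x^*,c)$. Proposition~\ref{prop:round} and Lemma~\ref{lem:int} then give an integer schedule of value at most $2C_0\rho_NQ(x^*)$.
\end{proof}

\section{Inapproximability results}\label{sec:hard}

This section shows that a nearly logarithmic loss cannot be avoided, even for unit jobs that admit a flat schedule. Two known results are used.

\begin{itemize}
\item[-] \citep{Petrank} There is a constant $\eta\in(0,1)$ for which it is $NP$-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\eta$ of the edges monochromatic. These graphs are called \emph{positive} and \emph{negative} respectively.
\item[-] (\citealp{GG}; see \citealp[Section 8]{HLW}) For every perfect square $s$, one can build in time polynomial in $s$ an 8-regular multigraph on $s$ vertices whose nontrivial eigenvalues are at most $5\sqrt2<8$ in absolute value.
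\end{itemize}

Fix an integer $k\ge2$. A power of the latter multigraph has degree $k^{O(1)}$ and normalized nontrivial eigenvalues at most $1/k$ in absolute value. It is called the \emph{expander} below. Consider a random walk of positive length in it, started at a uniform vertex, and two vertex sets of densities $t$ and $t'$. By the expander mixing lemma, the walk starts in the first set and ends in the second with probability at least
\begin{equation}\label{eq:mix}
tt'-\sqrt{tt'}/k.
\end{equation}

\subsection{A family of triples}

Let $H$ be a graph with $m$ edges and no isolated vertex. Let $X$ be the set of pairs $(v,i)$, where $v$ is a vertex or an edge of $H$ and $i\in\mathbb Z_3$. Each edge $e=uv$ gives five triples of elements of $X$:
\[
\{u\}\times\mathbb Z_3,\qquad\{v\}\times\mathbb Z_3,\qquad\{(u,i),(v,i),(e,i)\}\quad\text{for } i\in\mathbb Z_3 .
\]
Each triple is ordered arbitrarily. Let $\mathcal T$ be this list of $5m$ triples repeated $5m$ times, so that $|\mathcal T|$ is a perfect square. Let $\nu(a)$ be the fraction of the triples that contain $a\in X$. Note that $\sum_a\nu(a)=3$.

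For $t\in\mathbb R_+^X$ and a uniformly random triple $(a,b,c)$ of $\mathcal T$, define
\begin{gather*}
\Sigma=\E[t_a+t_b+t_c]=\sum_{a\in X}\nu(a)t_a,\qquad
\Gamma=\E[t_a^2+t_b^2+t_c^2]=\sum_{a\in X}\nu(a)t_a^2,\\
\Pi=\E[t_at_b+t_at_c+t_bt_c].
\end{gather*}

\begin{lemma}\label{lem:triples}
Let $\kappa=\eta/80$.
\begin{itemize}
\item[(i)] If $H$ is positive, some map $\varphi:X\to\{0,1,2\}$ is bijective on every triple.
\item[(ii)] If $H$ is negative, then $(1+\kappa)\Sigma^2\le\Gamma+3\Pi$ for every $t\in\mathbb R_+^X$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a proper coloring $\chi$ with values in $\mathbb Z_3$, and give each edge the color that its two ends do not use. Then $\varphi(v,i)=i-\chi(v)\bmod3$ has the required property.

(ii) Let us first show that, for every $Y\subseteq X$, at least a fraction $\eta/5$ of the triples do not meet $Y$ in exactly one element. Give vertex $v$ color $i$ if $(v,i)$ is the only element of $Y$ in $\{v\}\times\mathbb Z_3$, and an arbitrary color if there is no such $i$. An edge whose five triples all meet $Y$ exactly once is not monochromatic, which proves the claim.

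Inequality (ii) is homogeneous and is trivial for $\Sigma=0$, so assume that $\Sigma=1$. Then
\[
\Gamma+3\Pi-1=\E\big[(t_a+t_b+t_c-1)^2+(t_at_b+t_at_c+t_bt_c)\big].
\]
Take $Y=\{a\in X\mid t_a\ge1/4\}$. For a triple that misses $Y$, the first term is at least $1/16$. For a triple with at least two elements in $Y$, the second term is at least $1/16$. The expectation is therefore at least $\eta/80$.
\end{proof}

\subsection{Recursive composition}

The elements of $X^d$ are seen as words of length $d$. For $a\in X$ and $B\subseteq X^d$, let $aB$ be the set of words of $B$ with the letter $a$ put in front.

\begin{definition}[blocks]
The list $\mathcal B_0$ has a single \emph{block}, which contains the empty word. For $0\le d<k$, identify $\mathcal B_d$ with the vertex set of an expander. The list $\mathcal B_{d+1}$ has one block $aB_1\cup bB_2\cup cB_3$ for each triple $(a,b,c)$ of $\mathcal T$ and each walk $(B_1,B_2,B_3)$ of length two in this expander, counted with multiplicity.
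\end{definition}

Each step multiplies the number of blocks by $|\mathcal T|$ and by the square of the degree. Thus $|\mathcal B_d|$ is always a perfect square, and $|\mathcal B_k|=(mk)^{O(k)}$. By induction, each block of $\mathcal B_d$ has $3^d$ words, and each word of $X^d$ lies in some block.

Two quantities are attached to a set $A\subseteq X^d$. Let $\theta(A)$ be the fraction of the blocks of $\mathcal B_d$ that meet $A$. Give each word $a_1\dots a_l$ the weight $\nu(a_1)\cdots\nu(a_l)$, the empty word having weight one. Let $W(A)$ be the total weight of the distinct words, of lengths $0$ to $d$, that are a prefix of some word of $A$.

The following lemma is the core of the reduction. It states that a set can meet many blocks only if it has many prefixes.

\begin{lemma}\label{lem:potential}
Suppose that $H$ is negative. Let $\gamma=\kappa/900$ and $\psi(t)=9t+t^2$. For every $d\le k$ and every $A\subseteq X^d$,
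\[
W(A)\ge\gamma d^2\,\psi(\theta(A)).
\]
\end{lemma}

\begin{proof}
The proof is by induction on $d$. The cases $d=0$ and $A=\emptyset$ are trivial. Suppose that the property holds for some $d<k$, and let $A\subseteq X^{d+1}$ be nonempty. Put $\theta=\theta(A)$, $A_a=\{z\in X^d\mid az\in A\}$ and $t_a=\theta(A_a)$. Let $\Sigma,\Gamma,\Pi$ be the quantities associated with $t$.

Fix a triple $(a,b,c)$ and draw the walk $(B_1,B_2,B_3)$ at random. The resulting block meets $A$ if and only if $B_1$ meets $A_a$, or $B_2$ meets $A_b$, or $B_3$ meets $A_c$. These three events have probabilities $t_a,t_b,t_c$. The probability of their union is at most $t_a+t_b+t_c$ minus the probability of any one pairwise intersection. Apply \eqref{eq:mix}, average over the three pairs, and then average over the triples. This gives
\[
\theta\le(1+1/k)\Sigma-\Pi/3 .
\]
The union bound also gives $\theta\le\Sigma$, so $(1+\kappa)\theta^2\le\Gamma+3\Pi$ by Lemma~\ref{lem:triples}(ii). Adding nine times the displayed inequality cancels $\Pi$:
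\[
\psi(\theta)+\kappa\theta^2\le(1+1/k)(9\Sigma+\Gamma)=(1+1/k)\sum_a\nu(a)\psi(t_a).
\]

Now $W(A)=1+\sum_a\nu(a)W(A_a)$. Since $d<k$, the quantity $d^2/(1+1/k)$ is at least $d^2-d$ and at least $d^2/2$. The induction hypothesis and $\kappa=900\gamma$ give
\[
W(A)\ge1+\frac{\gamma d^2}{1+1/k}\big(\psi(\theta)+\kappa\theta^2\big)
\ge\gamma(d^2-d)\psi(\theta)+1+\tfrac12(30\gamma d\theta)^2 .
\]
Finally, as $\psi(\theta)\le10\theta$ and $10\gamma\le1/2$,
\[
1+\tfrac12(30\gamma d\theta)^2\ge\tfrac12+30\gamma d\theta\ge\gamma(3d+1)\psi(\theta).
\]
Therefore $W(A)\ge\gamma(d+1)^2\psi(\theta)$.
\end{proof}

Let $S=3^k$. For words $z,z'\in X^k$ whose longest common prefix has length $d$, let $\Delta(z,z')=3^{k-d}-1$. In particular $\Delta(z,z)=0$.

\begin{definition}[placement]
A \emph{placement} is a map $s:X^k\to\{0,\dots,S-1\}$ such that $|s(z)-s(z')|\le\Delta(z,z')$ for all $z,z'$.
\end{definition}

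\begin{proposition}\label{prop:placement}
If $H$ is positive, some placement maps every block of $\mathcal B_k$ bijectively onto $\{0,\dots,S-1\}$. If $H$ is negative, then for every placement $s$ the average of $|s(B)|$ over $B\in\mathcal B_k$ is at most $S/(\gamma k)$.
\end{proposition}

\begin{proof}
If $H$ is positive, let $s(a_1\dots a_k)=\sum_l\varphi(a_l)3^{k-l}$, with $\varphi$ from Lemma~\ref{lem:triples}(i). This is a placement, and it is bijective on every block by induction on the length of the words.

Suppose that $H$ is negative and let $s$ be a placement. The words with a given prefix of length $d$ take at most $3^{k-d}$ values under $s$. The words of length $d$ have total weight $3^d$. Hence $\sum_\tau W(s^{-1}(\tau))\le(k+1)S$. By Lemma~\ref{lem:potential}, the average of $|s(B)|$ is
\[
\sum_{\tau=0}^{S-1}\theta(s^{-1}(\tau))\le\frac{(k+1)S}{9\gamma k^2}\le\frac S{\gamma k}. \qedhere
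\]
\end{proof}

\subsection{Reduction to $L|prec,C_{max}\le M,c_i=1,p_i=1|F$}

The constraints on a placement go in both directions, whereas precedence constraints only go forward in time. The construction therefore repeats the blocks over many periods and links each period to the next. The position of a word can then only increase, so it is stationary most of the time.

Let $T=k|X|^kS$ and $M=T|\mathcal B_k|S$. The horizon is divided into $T$ consecutive \emph{periods}. Each period is divided into \emph{windows} of length $S$, one for each block of $\mathcal B_k$. Let $o(t,B)$ be the starting date of the window of block $B$ in period $t$. There are three kinds of unit jobs.

\begin{itemize}
\item[-] \emph{Bags.} For each period $t$, block $B$ and word $z\in B$, there is a set of jobs called bag $(t,B,z)$. There are $M$ bags, and their common size is fixed below. The \emph{offset} of a job of this bag is its starting time minus $o(t,B)$.

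\item[-] \emph{Auxiliary jobs.} A chain $j_0,\dots,j_{M-1}$ is created, so that $j_\tau$ must start at time $\tau$. With $o=o(t,B)$, all jobs of bag $(t,B,z)$ follow $j_{o-1}$ and precede $j_{o+S}$, whenever these jobs exist. Offsets thus lie between $0$ and $S-1$.

Next, consider any two bags $(t,B,z)$ and $(t+1,B',z')$, and let
\[
l=o(t+1,B')-o(t,B)-\Delta(z,z')\ge1 .
\]
A new chain of $l-1$ jobs is put after all jobs of the first bag and before all jobs of the second. Direct arcs are used if $l=1$. For a job $i$ of the first bag and a job $i'$ of the second, this imposes exactly
\begin{equation}\label{eq:offset}
\mathrm{offset}(i)\le\mathrm{offset}(i')+\Delta(z,z').
\end{equation}
Let $n_0$ be the total number of auxiliary jobs. It does not depend on the size of the bags.

\item[-] \emph{Free jobs.} There are $n_0(M-1)$ jobs without precedence constraints.
\end{itemize}

Each bag is given $kn_0$ jobs, and the level is $L=(k+1)n_0$. The number of jobs is then $n=LM$. Setting all offsets to zero gives a feasible schedule, so the precedence graph is acyclic and its critical path has length $M$.

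\begin{theorem}\label{th:hard}
There is a constant $C$ with the following property. From a graph $H$ with $m$ edges and an integer $k\ge2$, one can build in deterministic time $(mk)^{O(k)}$ a feasible instance of $L|prec,C_{max}\le M,c_i=1,p_i=1|F$ with $n=LM\ge3^k$ jobs such that:
\begin{itemize}
\item[(i)] if $H$ is positive, there is a flat schedule, for which $F=n$;
\item[(ii)] if $H$ is negative, every feasible schedule satisfies $F\le Cn/k$.
\end{itemize}
\end{theorem}

\begin{proof}
The instance above has $M=(mk)^{O(k)}$ and $n_0\le M+M^3$, which gives the time bound.

(i) Let $s$ be the placement of Proposition~\ref{prop:placement}. Give offset $s(z)$ to all jobs of every bag $(t,B,z)$. Constraints \eqref{eq:offset} hold, so the auxiliary jobs can be scheduled at integer dates. Each time step then contains exactly one bag and at most $n_0$ auxiliary jobs. The free jobs complete every time step to exactly $L$ jobs.

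(ii) By Lemma~\ref{lem:int}, it is enough to consider an integer schedule. Let $s_t(z)$ be the smallest offset of a job in the bags of word $z$ in period $t$. By \eqref{eq:offset} with $z'=z$, all these jobs have offsets between $s_t(z)$ and $s_{t+1}(z)$ when $t<T$. In particular, $s_t(z)$ is nondecreasing in $t$.

Call period $t$ \emph{stable} if $t<T$ and $s_t=s_{t+1}$. The integer $\sum_zs_t(z)$ lies between $0$ and $|X|^k(S-1)$, and it increases after each unstable period other than the last. So at most $|X|^kS=T/k$ periods are unstable.

In a stable period $t$, all jobs of word $z$ have offset $s_t(z)$. Moreover, \eqref{eq:offset} gives
\[
s_t(z)\le s_{t+1}(z')+\Delta(z,z')=s_t(z')+\Delta(z,z')
\]
for all $z,z'$, so $s_t$ is a placement. In the window of block $B$, the bags occupy $|s_t(B)|$ time steps. By Proposition~\ref{prop:placement}, they occupy a fraction at most $1/(\gamma k)$ of the period.

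Overall, at most $(1+1/\gamma)M/k$ time steps contain a job of a bag, and each of them contributes at most $L$ to $F$. The other time steps contribute at most the number of auxiliary and free jobs, which is $n_0M\le n/k$. The statement holds with $C=2+1/\gamma$.
\end{proof}

\begin{corollary}\label{cor:hard}
Consider unit jobs with precedence constraints and a deadline, with $L$ in the input and with objective $F$ or $Q$. Even on instances that admit a flat schedule, no deterministic polynomial algorithm achieves:
\begin{itemize}
\item[(i)] a constant ratio, unless $P=NP$;
\item[(ii)] ratio $(\log n)^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, unless $NP\subseteq DTIME(2^{\mathrm{polylog}\,n})$;
\item[(iii)] ratio $o(\log n/\log\log n)$, unless $NP\subseteq\bigcap_{\varepsilon>0}DTIME(2^{n^\varepsilon})$.
\end{itemize}
\end{corollary}

\begin{proof}
Run an algorithm of ratio $\rho$, with $\rho\ge2$ without loss of generality, on the instance of Theorem~\ref{th:hard}. If $H$ is positive, it returns a schedule with $F\ge n/\rho$. This is immediate for objective $F$. For objective $Q$, a flat schedule has value $Ln$, so the returned schedule has $Q\le\rho Ln$ and Lemma~\ref{lem:moment} applies with $R=r$. Positive and negative graphs are thus distinguished in time $(mk)^{O(k)}$ as soon as $\rho<k/C$. Note that $k\le\log_2n=O(k\log(mk))$.

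For (i), take a large constant $k$.

For (ii), take $k=\lceil(\log m)^{2/\varepsilon}\rceil$. Then $\log n=O(k^{1+\varepsilon/2})$, so $(\log n)^{1-\varepsilon}=o(k)$, and the running time is quasi-polynomial in $m$.

For (iii), take $k=\lceil m^\varepsilon\rceil$ for an arbitrary fixed $\varepsilon>0$. Then $\log n=O(k\log k)$, so $\log n/\log\log n=O(k)$ and $\rho=o(k)$. The running time is $2^{O(m^\varepsilon\log m)}$.
\end{proof}

\begin{remark}\label{rem:L1}
The same lower bounds hold for $F$ with $L=1$, $p_i=1$ and $c_i\in\{0,1\}$. It suffices to use bags of one job, to give consumption zero to the auxiliary jobs and to omit the free jobs. The optimum is then $M$ if $H$ is positive and at most $CM/k$ if $H$ is negative. In contrast, the problem with $L=1$, precedence constraints and positive consumptions is polynomial \citep{BBCE}.
\end{remark}

\section{Summary of results}\label{sec:summary}

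Table~\ref{tab:results} collects the bounds on the ratio achievable in polynomial time. The lower bounds shown rely on the assumption of Corollary~\ref{cor:hard}(iii). Assuming only $P\ne NP$, no constant ratio is achievable in any row.

\begin{table}[ht]
\centering\small
\caption{Approximability of resource leveling with a deadline $C_{max}\le M$}\label{tab:results}
\begin{tabular}{|l||l|l|}
\hline
Problem & Upper bound & Lower bound\\ \hline\hline
$L|temp|F$ & $O(\log^2n)$ (Th.~\ref{th:F}) & $\Omega(\log n/\log\log n)$ (Cor.~\ref{cor:hard})\\ \hline
$L|prec,c_i=1,p_i=1|F$ & $O(\log^2n)$ (Th.~\ref{th:F}) & $\Omega(\log n/\log\log n)$ (Cor.~\ref{cor:hard})\\ \hline
$L1|prec,p_i=1|F$ & $O(\log^2n)$ (Th.~\ref{th:F}) & $\Omega(\log n/\log\log n)$ (Rem.~\ref{rem:L1})\\ \hline
$L|temp,p_i\le n^{O(1)}|Q$ & $O(\log^2n)$ (Th.~\ref{th:Q}) & $\Omega(\log n/\log\log n)$ (Cor.~\ref{cor:hard})\\ \hline
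\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For a single resource, the work that fits under the level can be approximated within a polylogarithmic factor, and not within a constant factor unless $P=NP$. The difficulty is already present for unit jobs with ordinary precedence constraints. Arbitrary processing times, consumptions and time lags add at most about one more logarithmic factor.

The exact exponent of the logarithm, between one and two, is left open. In the analysis, one factor comes from averaging the perturbations over all scales (Lemma~\ref{lem:collision}) and the other from summing overlaps over all scales (Lemma~\ref{lem:close}). The instances of Section~\ref{sec:hard} exhibit a loss of the second kind, so the first is the natural target for improvement. The constants have not been optimized, and no practical efficiency is claimed. Another open question is whether Theorem~\ref{th:Q} extends to processing times encoded in binary, with a ratio depending only on $n$.

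\begin{table}[ht]
\centering\small
\caption{Table of notations}\label{tab:notations}
\begin{tabular}{ll}
$J$, $n$, $p_i$, $c_i$ & Jobs, their number, processing times and consumptions\\
$L$, $M$ & Resource level and deadline\\
$F$, $Q$ & Work under the level and sum of squared resource use\\
$V$, $N$, $\delta_{ij}$ & Tasks of a unit instance, their number and their lags\\
$U_f$, $\ell_f$ & Tasks and width of frame $f$\\
$D_i$, $\Phi$ & Density of task $i$ and weighted sum of densities\\
$\sigma_{ij}$, $K$ & Slacks and number of scales\\
$X$, $\mathcal T$, $\mathcal B_d$ & Letters, triples and blocks of the reduction\\
$\theta(A)$, $W(A)$ & Fraction of blocks met by $A$ and weight of its prefixes
\end{tabular}
\end{table}

\begin{thebibliography}{99}\small

\bibitem[Baptiste et~al.(1999)]{BLN} P.~Baptiste, C.~Le Pape and W.~Nuijten. Satisfiability tests and time-bound adjustments for cumulative scheduling problems. \emph{Annals of Operations Research} 92, 1999.

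\bibitem[Bendotti et~al.(2024)]{BBCE} P.~Bendotti, L.~Brunod Indrigo, P.~Chr\'etienne and B.~Escoffier. Resource leveling: complexity of a UET two-processor scheduling variant and related problems. arXiv:2406.08104, 2024.

\bibitem[Bendotti et~al.(2025)]{BBCE2} P.~Bendotti, L.~Brunod Indrigo, P.~Chr\'etienne and B.~Escoffier. Approximation results on resource leveling problems. \emph{Theoretical Computer Science}, 2025. (Cited from memory; no proof above depends on it.)

\bibitem[Blum et~al.(2000)]{BKRV} A.~Blum, G.~Konjevod, R.~Ravi and S.~Vempala. Semi-definite relaxations for minimum bandwidth and other vertex-ordering problems. \emph{Theoretical Computer Science} 235, 2000.

\bibitem[C\'ordoba(1977)]{Cordoba} A.~C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{American Journal of Mathematics} 99, 1977.

\bibitem[Erd\H{o}s and Lov\'asz(1975)]{EL} P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, North-Holland, 1975.

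\bibitem[Fakcharoenphol et~al.(2004)]{FRT} J.~Fakcharoenphol, S.~Rao and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences} 69, 2004.

\bibitem[Feige(2000)]{Feige} U.~Feige. Approximating the bandwidth via volume respecting embeddings. \emph{Journal of Computer and System Sciences} 60, 2000.

\bibitem[Gabber and Galil(1981)]{GG} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{Journal of Computer and System Sciences} 22, 1981.

\bibitem[Guruswami et~al.(2026)]{GRT} V.~Guruswami, X.~Ren and S.~Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.

\bibitem[Gy\"orgyi and Kis(2019)]{GK} P.~Gy\"orgyi and T.~Kis. A common approximation framework for the early work, the late work, and resource leveling problems with unit time jobs. arXiv:1909.11086, 2019.

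\bibitem[Halperin and Krauthgamer(2003)]{HK} E.~Halperin and R.~Krauthgamer. Polylogarithmic inapproximability. In \emph{Proceedings of STOC}, 2003.

\bibitem[Hardy and Littlewood(1930)]{HL} G.~H.~Hardy and J.~E.~Littlewood. A maximal theorem with function-theoretic applications. \emph{Acta Mathematica} 54, 1930.

\bibitem[Hartmann and Briskorn(2022)]{HB} S.~Hartmann and D.~Briskorn. An updated survey of variants and extensions of the resource-constrained project scheduling problem. \emph{European Journal of Operational Research} 297, 2022.

\bibitem[Hoory et~al.(2006)]{HLW} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society} 43, 2006.

\bibitem[Jansen(2026)]{Jansen} K.~Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.

\bibitem[Miller et~al.(2013)]{MPX} G.~L.~Miller, R.~Peng and S.~C.~Xu. Parallel graph decompositions using random shifts. In \emph{Proceedings of SPAA}, 2013.

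\bibitem[Neumann and Zimmermann(1999)]{NZ} K.~Neumann and J.~Zimmermann. Resource levelling for projects with schedule-dependent time windows. \emph{European Journal of Operational Research} 117, 1999.

\bibitem[OpenAI(2026)]{OpenAI} OpenAI. A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, github.com/openai/math, 2026.

\bibitem[Petrank(1994)]{Petrank} E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity} 4, 1994.

\bibitem[Ullman(1975)]{Ullman} J.~D.~Ullman. NP-complete scheduling problems. \emph{Journal of Computer and System Sciences} 10, 1975.

\end{thebibliography}

\end{document}
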